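# THE UPPER BOUND IN TRUNCATED REGULARIZATION FOR SPARSE-VIEW CT CANNOT BE DROPPED ON FINE GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu and Gao reconstruct sparse-view CT images by minimizing a truncated concave function of the image gradient under box constraints. We ask whether the upper bound of the box is needed. We answer this for global minimizers and noiseless, equally spaced views, when the grid is refined with the number of views and the fidelity weight held fixed. Suppose that an explicit integral $\Lambda(f)$ of the object is finite. Without the upper bound, the minimal energy is then asymptotically bounded by a constant that depends neither on the number of views nor on the weight. Consequently, some piecewise constant objects are not recovered from any finite number of views, and their $L^2$ error diverges as the number of views and the weight increase. The cause is an approximation theorem: on an $n\times n$ grid, $m=o(\log n)$ projections can be matched with vanishing mean-square error by a nonnegative image with only $(2\Lambda(f)+o(1))n$ nonzero pixels. When $m\to\infty$, this count is optimal up to the factor 2. For piecewise constant objects, convergence is restored by a fixed upper bound, by an unbounded potential, or by a continuum of views.

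## 1. Introduction

Sparse-view X-ray computed tomography (CT) lowers the radiation dose by measuring few projections. The linear system $Au=g$ is then underdetermined, and a regularizer has to select the image. Truncated potentials, which are constant beyond a threshold $\tau$, were designed to do this without reducing the contrast of edges [14]. Wang, Wu and Gao [13] brought them to CT in the model

$$\min_u\ \sum_i\varphi(\|d_iu\|)+\frac\alpha2\|Au-g\|^2\qquad\text{s.t.}\quad l_1\le u\le l_2. \tag{1}$$

They include the box because such constraints improve numerical results, as in [2].

Bounds of this kind also appear in the theory of the related Potts and Mumford–Shah functionals. Regularizing properties are proved in [9, 7, 5] under pointwise bounds or additional norm terms. Without such assumptions, continuous problems with singular operators may have no minimizer [3]; see also the discussion in [11]. These counterexamples concern existence. The discrete problem has minimizers with or without $l_2$, so they do not tell us whether $l_2$ affects what is reconstructed.

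In this paper we ask: *if the upper bound is removed from (1), do sufficiently many views still recover the object on a fine grid?*

A truncated potential charges a bounded price for a pixel of any brightness. The natural competitors of the object are therefore clouds of bright pixels. Small components play a similar role for charged flat drops [8]. On an $n\times n$ grid the edges of an object occupy $O(n)$ pixels, so a competitive cloud must have $O(n)$ pixels too.

The usual constructions do not give such a cloud. Carathéodory's theorem fits $m$ discretized views with $O(mn)$ pixels, which becomes too expensive as views are added. Sampling $Ln$ pixels independently leaves a mean-square error of order $1/L$, which becomes too expensive as the fidelity weight grows. The rounding bounds of discrete tomography [4] also grow with the number of directions. We remove the dependence on both the number of views and the accuracy. To our knowledge, no such bound was known. Our contributions are as follows.

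- For an object with $\Lambda(f)<\infty$, we match $m=o(\log n)$ views, with vanishing error, by $(2\Lambda(f)+o(1))n$ nonnegative pixels. When $m\to\infty$, at least $(\Lambda(f)-o(1))n$ pixels are necessary (Theorem 2.2).
- If the potential is bounded and the upper bound is absent or tends to infinity, then piecewise constant objects with enough edges are not recovered in the fine-grid limit. This holds for every finite number of views and every fixed weight (Theorem 2.4).
- The failure needs all three features: a bounded potential, no uniform upper bound, and finitely many views (Theorem 2.5).

Section 2 states the model and proves the results on its minimizers. Section 3 constructs the sparse images. Section 4 gives examples and consequences, and Section 5 concludes. Two combinatorial proofs are in the Appendix.

## 2. The model and its theoretical analysis

### 2.1. Basic notation

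Let $\Omega=(0,1)^2$ and $h=1/n$. An *image* is a function that is constant on each of the $n^2$ pixels of $\Omega$ and vanishes outside $\Omega$. For $i\in\mathbb Z^2$, the vector $d_iu\in\mathbb R^2$ consists of the two forward differences of the pixel values. Put

$$\omega_\theta=(\cos\theta,\sin\theta),\qquad c_\theta=\max\{|\cos\theta|,|\sin\theta|\},\qquad P_\theta u(t)=\int_{x\cdot\omega_\theta=t}u\,d\mathcal H^1 .$$

An *object* is a bounded, upper semicontinuous function $f\ge0$ with compact support in $\Omega$ and positive integral. It is *piecewise constant* if it takes finitely many values and is locally constant outside finitely many rectifiable curves. By Fatou's lemma, $P_\theta f(t)$ is upper semicontinuous in $(\theta,t)$.

### 2.2. The model

**Assumption 1.** The potential $\varphi:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(t)>0$ for $t>0$.

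Write $\varphi_\infty=\sup\varphi$. The truncated potentials of [13] have $\varphi_\infty=\varphi(\tau)<\infty$. The Potts potential is also allowed. For $m\ge2$ and $\theta_j=\pi j/m$, define

$$R_n(u)=h\sum_i\varphi(\|d_iu\|),\qquad D_m(u)=\frac1m\sum_{j=1}^m\|P_{\theta_j}(u-f)\|_{L^2(\mathbb R)}^2 .$$

For $m=\infty$, the average is taken over all $\theta\in[0,\pi)$. We study

$$\min_u\ F_n(u):=R_n(u)+\frac\lambda2D_m(u)\qquad\text{s.t.}\quad 0\le u\le l_n, \tag{2}$$

where $l_n\in(0,\infty]$. This is $h$ times (1), with $\alpha=\lambda/m$ and with the sum over detectors replaced by an integral. Minimizers exist, because $F_n$ is lower semicontinuous and $D_m(u)$ controls $\int u$.

**Definition 2.1.** (a) For an object $f$, let

$$Q(x)=\inf_\theta c_\theta P_\theta f(x\cdot\omega_\theta),\qquad \Lambda(f)=\int_{\{f>0\}}\frac{f(x)}{Q(x)}\,dx\in(0,\infty].$$

(b) If $f$ is piecewise constant, let $V_\varphi(f)$ be the integral over $y\in(0,1)$ of $\sum\varphi(|\text{jump}|)$, where the sum runs over the jumps of $f(\cdot,y)$.

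(c) Let $\mathrm{err}(m,\lambda)=\limsup_{n\to\infty}\sup\{\|u-f\|_{L^1}:u\text{ solves (2)}\}$. The model is *consistent at $f$* if $\mathrm{err}(m,\lambda)\to0$ as the integer $m$ and the weight $\lambda$ tend to infinity.

Roughly, $Q(x)/h$ is the largest value that a pixel at $x$ can take without exceeding the data in some view. The quantity $\Lambda(f)$ is unchanged when $f$ is multiplied by a positive constant. Unlike $V_\varphi(f)$, it does not count edges; see (11).

### 2.3. Theoretical analysis of the model

The following approximation theorem is proved in Section 3.

**Theorem 2.2.** *Let $f$ be an object.*

*(a) Suppose $\Lambda(f)<\infty$. For every $\varepsilon>0$ there are $s_0,c_0>0$ with the following property. If $0<s\le s_0$ and $2\le m\le c_0\log(1/s)$, there is a function $v$, supported in $\Omega$ and constant on the squares of the grid $s\mathbb Z^2$, such that*

$$0\le v\le 3\|f\|_\infty/s,\qquad D_m(v)\le\varepsilon,$$

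*and $v$ is nonzero on at most $(2\Lambda(f)+\varepsilon)/s$ squares.*

*(b) Let $u_n\ge0$ be $n\times n$ images. If $m_n\to\infty$ and $D_{m_n}(u_n)\to0$, then $u_n$ has at least $(\Lambda(f)-o(1))n$ nonzero pixels. For $\Lambda(f)=\infty$, this means that the count divided by $n$ tends to infinity.*

We also need a compactness lemma.

**Lemma 2.3.** *Let $u_k\ge0$ be images on grids of sizes $n_k$. Suppose $m_k\to\infty$, with the value $\infty$ allowed, and $D_{m_k}(u_k)\to0$. Then $u_k\to f$ weakly as measures. The convergence holds in $L^1$ if, in addition, $R_{n_k}(u_k)$ is bounded and*

$$\lim_{H\to\infty}\limsup_{k\to\infty}\int_{\{u_k>H\}}u_k=0. \tag{3}$$

*Proof.* By the projection-slice identity and Cauchy–Schwarz, for every $r\in\mathbb R$ the average over the views of $|\hat u_k(r\omega_\theta)-\hat f(r\omega_\theta)|^2$ is at most $\sqrt2D_{m_k}(u_k)$. Taking $r=0$ bounds the masses. The transforms $\hat u_k$ are therefore equi-Lipschitz, and every weak cluster point of $u_k$ has Fourier transform $\hat f$. This proves the first claim.

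Concavity gives $\varphi(t)\ge\varphi(H)\min\{t,H\}/H$. Hence every nonnegative image satisfies

$$\mathrm{TV}(\min\{u,H\})\le \frac{2H}{\varphi(H)}R_n(u). \tag{4}$$

For each $H$, the truncations of $u_k$ are thus relatively compact in $L^1$. By (3), so is the sequence itself. ∎

**Theorem 2.4.** *Suppose $\varphi_\infty<\infty$, $\Lambda(f)<\infty$ and $l_n\to\infty$, where $l_n=\infty$ is allowed.*

*(a) Fix $\lambda>0$ and use $m_n$ views, where $2\le m_n=o(\log\min\{n,l_n\})$. In particular, $m_n$ may be any fixed integer $m\ge2$. Then*

$$\limsup_{n\to\infty}\ \min F_n\le 8\varphi_\infty\Lambda(f).$$

*(b) Suppose also that $f$ is piecewise constant and $V_\varphi(f)>8\varphi_\infty\Lambda(f)$. There is $\delta>0$, depending only on $f$ and $\varphi$, such that for all $\lambda$ and $m_n$ as in (a), every minimizer satisfies $\|u-f\|_{L^1}\ge\delta$ once $n$ is large.*

*(c) Under the hypotheses of (b), as the integer $m$ and the weight $\lambda$ tend to infinity,*

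$$\liminf_{n\to\infty}\ \inf\{\|u-f\|_{L^2}:u\text{ solves (2)}\}\longrightarrow\infty.$$

*Proof.* (a) Put $k=\max\{1,\lceil3\|f\|_\infty n/l_n\rceil\}$ and $s=kh$. Then $3\|f\|_\infty/s\le l_n$ and $m_n=o(\log(1/s))$. For large $n$, Theorem 2.2(a) gives a feasible image $v$. The indicator of a $k\times k$ block has $4k-1$ nonzero gradients. Therefore

$$F_n(v)\le h(4k-1)\varphi_\infty\frac{2\Lambda(f)+\varepsilon}{s}+\frac{\lambda\varepsilon}2\le4\varphi_\infty(2\Lambda(f)+\varepsilon)+\frac{\lambda\varepsilon}2 .$$

Now let $\varepsilon\to0$.

(b) We claim that images $u_k\to f$ in $L^1$ satisfy $\liminf R_{n_k}(u_k)\ge V_\varphi(f)$. Pass to a subsequence that realizes the lower limit and converges almost everywhere. For almost every $y$, the function $f(\cdot,y)$ has finitely many jumps. Enclose them in small disjoint intervals $(a_r,b_r)$ whose endpoints are points of convergence. Since $\varphi$ is subadditive and nondecreasing, the sum of $\varphi(\|d_iu_k\|)$ over the pixel row at height $y$ is at least

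$$\sum_r\varphi(|u_k(b_r,y)-u_k(a_r,y)|).$$

Integration in $y$ and Fatou's lemma prove the claim.

Fix $L$ with $8\varphi_\infty\Lambda(f)<L<V_\varphi(f)$. By the claim, the images with $R_n\le L$, on all grids together, have a positive $L^1$ distance $\delta$ from $f$. By (a), the minimizers are among these images for large $n$.

(c) Otherwise there are $m_k,\lambda_k\to\infty$ and minimizers $u_k$ that are bounded in $L^2$ and have energy at most $L$. Then $D_{m_k}(u_k)\le2L/\lambda_k$, and (3) holds. Lemma 2.3 gives $u_k\to f$ in $L^1$, contradicting the choice of $\delta$. ∎

The next theorem shows that each feature of this setting is needed. Its first case is the familiar compactness argument under a pointwise bound; compare [5].

**Theorem 2.5.** *Let $f$ be piecewise constant and $l_n\ge\|f\|_\infty$. If $\sup l_n<\infty$ or $\varphi_\infty=\infty$, the model is consistent at $f$. With no restriction on $\sup l_n$ or $\varphi_\infty$, we have $\mathrm{err}(\infty,\lambda)\to0$ as $\lambda\to\infty$.*

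*Proof.* It suffices to prove $L^1$ convergence of minimizers $u_k$ with $m_k,\lambda_k\to\infty$ and $n_k\ge\lambda_k$. The edges of $f$ meet $O(n)$ pixels. Sampling $f$ at the pixel centers therefore gives a feasible image with $R_n\le C$ and $D_m\le C/n$. Hence $R_{n_k}(u_k)\le C$ and $D_{m_k}(u_k)\to0$. By Lemma 2.3, only (3) remains. It is trivial if $l_n$ is bounded.

By (4) and the coarea formula, there is $t\in(H/2,H)$ such that $E=\{u_k>t\}$ satisfies

$$\mathrm{Per}(E)\le C/\varphi(H),\qquad |E|\le C/H .$$

Suppose $\varphi_\infty=\infty$. In some view, $\|P_\theta u_k\|_{L^2}\le C$. The projection of $E$ has length at most $\mathrm{Per}(E)/2$. Since $u_k\ge0$, Cauchy–Schwarz gives $\int_Eu_k\le C\varphi(H)^{-1/2}$, and (3) follows.

Suppose $m_k=\infty$. By Plancherel's theorem, $D_\infty(u)$ is a constant multiple of $\|u-f\|^2_{\dot H^{-1/2}}$. Take the maximal dyadic squares in which $E$ has density greater than $1/8$. They cover $E$ up to a null set, and the density in each is at most $1/2$. Their sides $r_a$ satisfy $\sum r_a^2\le8|E|$. The relative isoperimetric inequality gives $\sum r_a\le C\,\mathrm{Per}(E)$.

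Let $\chi_a$ be a rescaled copy of a fixed Lipschitz bump, equal to 1 on the $a$th square and supported in its double. Put $\chi=\sup_a\chi_a$. Since $|\chi(x)-\chi(y)|^2\le\sum_a|\chi_a(x)-\chi_a(y)|^2$, the Gagliardo formula gives $\|\chi\|_{\dot H^{1/2}}^2\le C\sum r_a$. Thus

$$\int_Eu_k\le\int f\chi+\int(u_k-f)\chi\le \frac CH+C\Big(\frac{D_\infty(u_k)}{\varphi(H)}\Big)^{1/2},$$

and (3) follows again. ∎

## 3. The sparse images and their properties

We first design, separately for each view, a random arrangement of small squares with almost the correct projection. These arrangements come from nearly the same distribution of positions and masses. A hypergraph matching then realizes almost all of them with one set of squares.

### 3.1. Three lemmas

The first lemma is an explicit form of the complete mixability of uniform distributions; see [12] for the general theory.

**Lemma 3.1.** *Let $0<Q\le G$. There is a random list of at most $2G/Q+2$ numbers in $[0,Q]$ whose sum is exactly $G$, and whose expected number of entries in a Borel set $U$ is $2GQ^{-2}|U\cap[0,Q]|$.*

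*Proof.* Let $\gamma=G/Q-1$, and let $\xi,\xi'$ be independent and uniform on $[0,1)$. Take the numbers $Q(1-\xi)$ and $Q\{\xi+\gamma\}$, where braces denote the fractional part. Add $\lfloor\xi+\gamma\rfloor$ copies of the pair $Q\xi',\,Q(1-\xi')$. The sum is $G$. Each of the four displayed variables is uniform on $[0,Q]$, and $\mathbb E\lfloor\xi+\gamma\rfloor=\gamma$. The intensity is therefore $2+2\gamma=2G/Q$ times the uniform law. ∎

For a nonnegative function $w$ on a finite set, $w(U)$ denotes its sum over $U$ and $|w|$ its total. In a hypergraph with edge weights, the *load* of a vertex is the weight of the edges containing it. The *codegree* of two distinct vertices is the weight of the edges containing both.

**Lemma 3.2.** *For $\eta\in(0,1/2)$ there is $C_\eta$ with the following property. Consider a finite $m$-uniform hypergraph on $\mathcal V$, with $m\ge2$ and multiple edges allowed. If its weights $w$ have loads at most 1 and codegrees at most $\kappa$, it has a matching of size at least*

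$$(1-2\eta)|w|-C_\eta^m\sqrt\kappa\,|\mathcal V|.$$

This is a quantitative form of Kahn's fractional matching theorem [6], and its proof is Rödl's nibble [10]. Growing uniformity was studied in [1]. We include a proof in Appendix 6.1 because we need the dependence on $m$.

**Lemma 3.3.** *Let $X$ be a finite set with weights $w\ge0$. For $j=1,\dots,m$, where $m\ge2$, let $\pi_j:X\to S_j$ be a map into a finite set partitioned into blocks. Let $N_j:S_j\to\{0,\dots,B\}$ be random, with $B\ge1$. Assume:*

1. *The restrictions of $N_1,\dots,N_m$ to their blocks are mutually independent.*
2. *$\mu_j(\sigma):=\mathbb EN_j(\sigma)\ge\max\{w(\pi_j^{-1}\sigma),1/B\}$ for all $j$ and $\sigma$.*
3. *$w(\pi_i^{-1}I\cap\pi_j^{-1}I')\le\kappa$ for all $i\ne j$ and all blocks $I\subset S_i$, $I'\subset S_j$.*

*Then, for $\eta\in(0,1/2)$, there is a random $z:X\to\mathbb Z_{\ge0}$ such that $z(\pi_j^{-1}\sigma)\le N_j(\sigma)$ for all $j,\sigma$, and*

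$$\mathbb E|z|\ge(1-2\eta)|w|-C_{\eta,B}^m\sqrt\kappa\sum_j|S_j|.$$

The proof is in Appendix 6.2.

### 3.2. The construction

Assume $\Lambda=\Lambda(f)<\infty$. Rescale $f$ so that $\|f\|_\infty=1/\sqrt2$. Then $P_\theta f\le1$ and $Q\le1$. Fix an integer $W\ge10$. Let $s$ be so small that $(W+4)s<\operatorname{dist}(\operatorname{supp}f,\partial\Omega)$. Put

$$f_W=f\,1_{\{Q\ge1/W\}},\qquad \Lambda_W=\int f_W/Q\le\Lambda,$$

$$\Phi_b(y)=\frac{2f_W(y)}{Q(y)^2}\,\Big|\Big[\frac b{W^2},\frac{b+1}{W^2}\Big)\cap[0,Q(y)]\Big|,\qquad 0\le b<W^2 .$$

Quotients are zero where $f_W=0$. We have $\sum_b\Phi_b=2f_W/Q\le2W$ and $\int(f-f_W)\le\Lambda/W$.

A *cell* is a square $C_x$ of the grid $s\mathbb Z^2$, labeled by its center $x$. Let $X$ consist of the pairs $(x,b)$ with $C_x\subset\Omega$ and $0\le b<W^2$.

Fix a view $j$. Write $\omega=\omega_{\theta_j}$, $c=c_{\theta_j}$, $g=P_{\theta_j}f$ and $p=cs$. Choose a coordinate direction on which $\omega$ has a component of absolute value $c$. Lines of cells in that direction are called *rows*. The centers in a row project to an arithmetic progression of step $p$.

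Divide the detector line into half-open *windows* of length $Wp$. Keep those that meet the projection of $\overline\Omega$; there are at most $4/(Ws)$. Divide each window into $W$ *periods* of length $p$, and each period into $W$ equal intervals. A *slot* is a pair $(J,b)$, where $J$ is one of these intervals. The slots form $S_j$, and the $W^4$ slots of a window form a block. Define $\pi_j(x,b)=(J,b)$ when $x\cdot\omega\in J$.

For a window $I$ and a row, exactly $W$ cells of the row have centers projecting into $I$, one in each period. We call them a *run*. The points of the row that project into $I$ form a parallelogram of area $Ws^2$. Denote it by $T_j(x)$ for each cell $x$ of the run.

Perform the following steps independently for all windows and all views.

> **Random requests in a window $I$**
>
> 1. Draw $t_I$ uniformly from $I$. If $g(t_I)>0$, draw $y_I$ on the line $y\cdot\omega=t_I$ with density $f/g(t_I)$.
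> 2. If $y_I$ was drawn and $Q(y_I)\ge1/W$, split $G=c\,g(t_I)$ by Lemma 3.1 with $Q=Q(y_I)$. Take the run of $I$ in the row containing $y_I$. For every piece $q$ and every cell $x$ of this run, place one request in the slot $\pi_j(x,\lfloor W^2q\rfloor)$.
> 3. Place one extra request in a uniformly random slot of $I$.

Step 2 is legitimate because $Q(y_I)\le c\,g(t_I)$ by the definition of $Q$. It produces at most $2W+2$ pieces, almost surely all less than 1. Let $N_j(\sigma)$ be the number of requests in the slot $\sigma$. Then $N_j\le B:=W^4$.

### 3.3. Proof of Theorem 2.2(a)

Below, $C$ denotes an absolute constant. Terms $o(1)$ tend to zero as $s\to0$ with $f$ and $W$ fixed, uniformly in the view and in the admitted values of $m$.

*Step 1: a common intensity.* For bounded Borel $\chi$, and with the integrand taken as zero if no point is drawn,

$$\mathbb E[\chi(y_I)g(t_I)]=\frac1{Wp}\int_{y\cdot\omega\in I}\chi f\,dy. \tag{5}$$

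By (5) and Lemma 3.1, the expected number of requests generated by $(x,b)$ in step 2 is

$$w_j(x,b)=\frac1{Ws}\int_{T_j(x)}\Phi_b .$$

All cells with $w_j>0$ lie in $\Omega$. Consequently,

$$\mu_j(\sigma)=W^{-4}+w_j(\pi_j^{-1}\sigma),\qquad s|w_j|=2\Lambda_W,\qquad s\,\mathbb E|N_j|\le2\Lambda_W+4/W. \tag{6}$$

Set $w=\min_jw_j$ and $r=(W+3)s$. For $y\in C_x$, every $T_j(x)$ lies in the disc of radius $r$ about $y$. Hence

$$\frac{w(x,b)}s\ge\Phi_b(y)-\frac1{Ws^2}\int_{|\zeta|<r}|\Phi_b(y+\zeta)-\Phi_b(y)|\,d\zeta .$$

The right side does not involve the views. Integrate over $C_x$ and sum over $(x,b)$. Continuity of translations in $L^1$ gives

$$s|w|\ge2\Lambda_W-o(1). \tag{7}$$

*Step 2: the matching.* The first two hypotheses of Lemma 3.3 hold by construction and (6). For the third, note that $\sum_bw(x,b)\le2Ws$. When $m\le\log(1/s)$ and $s$ is small, distinct views satisfy $|\sin(\theta_i-\theta_j)|\ge2/m\ge\sqrt s$. The cells whose centers project into given windows of two views lie in the intersection of two strips of width $(W+2)s$. There are at most $(W+2)^2s^{-1/2}$ such cells. We may therefore take

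$$\kappa=2W(W+2)^2\sqrt s .$$

Apply Lemma 3.3 with $\eta=1/W$. We have $\sum_j|S_j|\le4mW^3/s$. Choose $c_0\in(0,1]$, depending on $W$, so that $mC_{\eta,B}^m\le s^{-1/8}$ whenever $m\le c_0\log(1/s)$. The error term of the lemma is then $o(1/s)$. By (6) and (7), the resulting $z$ satisfies, for every $j$,

$$s\,\mathbb E|z|\le2\Lambda+\frac4W,\qquad s\,\mathbb E(|N_j|-|z|)\le\frac{C(1+\Lambda)}W+o(1). \tag{8}$$

Define

$$v=\sum_{(x,b)\in X}z(x,b)\,\frac b{W^2s}\,1_{C_x}.$$

It is nonzero on at most $|z|$ cells. In each view, assign every unit of $z$ to a different request in its slot. We call these requests *filled*.

*Step 3: pointwise bounds.* Fix a view again, and write $P=P_{\theta_j}$. A cell of value $q/s$ has projection $q\psi((t-x\cdot\omega)/s)$. Here $\psi$ is the projection of the centered unit square. It is a possibly degenerate trapezoid of integral 1 and height $1/c\le\sqrt2$, supported in $[-c,c]$.

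The numbers $b/W^2$ requested in one period sum to at most $c\,g(t_I)+1\le2$. Thus $v\le2/s$. At most three periods contribute to any detector position, so

$$0\le Pv\le6\sqrt2<9. \tag{9}$$

*Step 4: the projection error.* If a split occurred in $I$, let $H_I$ be the projection of the selected run with value $c\,g(t_I)/s$. Otherwise let $H_I=0$. One passes from $\sum_IH_I$ to $Pv$ by four changes, with the following costs in $L^1$.

- Each piece is rounded down to a multiple of $W^{-2}$. This costs at most $(2W+2)s/W^2$ per period.
- Unfilled requests are removed. This costs at most $s$ each.
- Each remaining profile is moved by at most $p/W$, to the projected center of the cell that fills its request. Since $\psi$ has total variation at most $2\sqrt2$, this costs at most $Cs/W$ per period.
- Filled extra requests are added. This costs at most $s$ per window.

There are at most $4/s$ periods. By (8),

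$$\mathbb E\Big\|Pv-\sum_IH_I\Big\|_{L^1}\le\frac{C(1+\Lambda)}W+o(1).$$

A run is a $Ws\times s$ rectangle. Hence, when a split occurs, $0\le H_I\le g(t_I)$, and $H_I=g(t_I)1_I$ except within distance $p$ of the endpoints of $I$. These end effects have total $L^1$ norm at most $C/W$. By (5), the windows without a split contribute

$$\mathbb E\sum_{I\text{ without a split}}|I|\,g(t_I)=\int(f-f_W)\le\frac\Lambda W .$$

Finally,

$$\mathbb E\Big\|\sum_Ig(t_I)1_I-g\Big\|_{L^1}\le2\sup_{|\zeta|\le Ws}\|f(\cdot+\zeta)-f\|_{L^1}=o(1).$$

By (9), $\|Pv-g\|_{L^2}^2\le9\|Pv-g\|_{L^1}$. Averaging over the views gives, for all sufficiently small $s$,

$$\mathbb ED_m(v)\le C(1+\Lambda)/W. \tag{10}$$

By (8) and (10), some outcome satisfies

$$s|z|+\sqrt W\,D_m(v)\le2\Lambda+C(1+\Lambda)/\sqrt W .$$

Taking $W$ large and undoing the rescaling proves the assertion. ∎

### 3.4. Proof of Theorem 2.2(b)

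Let $\nu_n=h\sum\delta_x$, summed over the centers of the nonzero pixels of $u_n$. We may pass to a subsequence on which the masses tend to their lower limit, assume that this limit is finite, and assume $\nu_n\to\nu$ weakly. Lemma 2.3 gives $u_n\to f$ weakly.

Fix $x_0\in\Omega$ and numbers $Q(x_0)<a_1<a_2<a$. By upper semicontinuity, there are an open disc $B_0$ about $x_0$ and an open interval $U$ of angles such that

$$c_\theta P_\theta f(x\cdot\omega_\theta)\le a_1\qquad(x\in2B_0,\ \theta\in U).$$

For large $n$, a fixed positive fraction of the views lies in $U$. Choose one of them, $\theta=\theta(n)$, so that $r_n=\|P_\theta(u_n-f)\|_{L^1}\to0$.

Let $v_n$ be the part of $u_n$ on pixels with center in $B_0$ and value greater than $a/h$. Put $T=\{c_\theta P_\theta v_n>a_2\}$. The trapezoid $\psi$ has mass at least $1-(a_2/a)^2$ on the set where $c_\theta\psi\ge a_2/a$. Thus each pixel of $v_n$ projects at least this fraction of its mass into $T$. For large $n$, on $T$ we have

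$$P_\theta(u_n-f)\ge(1-a_1/a_2)P_\theta v_n .$$

It follows that $\int v_n\le C(a,a_1,a_2)\,r_n\to0$.

Every other pixel centered in $B_0$ has mass at most $ah$. In the limit, $f\,dx\le a\nu$ on $B_0$. Since $a>Q(x_0)$ was arbitrary, differentiation of measures shows that the density of $\nu$ is at least $f/Q$ almost everywhere on $\{f>0\}$. Hence $\nu(\overline\Omega)\ge\Lambda(f)$. ∎

## 4. Examples and consequences

Suppose that $f$ vanishes outside a closed disc of radius $r$ and that $0<a\le f\le b$ on the disc. A chord through a point at distance $\rho$ from the center has length at least $2\sqrt{r^2-\rho^2}$. Thus $Q\ge\sqrt2\,a\sqrt{r^2-\rho^2}$, and

$$\Lambda(f)\le\sqrt2\,\pi r\,\frac ba, \tag{11}$$

whatever the structure inside the disc.

Take the disc of radius $0.4$ centered in $\Omega$. Give $f$ the value $2a$ on $k$ disjoint closed vertical bars of height $1/2$ inside it, and the value $a$ on the rest of the disc. Then

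$$8\varphi_\infty\Lambda(f)<28.5\,\varphi_\infty,\qquad V_\varphi(f)\ge k\varphi(a).$$

For a potential truncated at $\tau$, Theorem 2.4 therefore applies with $a=\tau$ and 29 bars. Every edge of this object has contrast $\tau$, so it is the kind of object that truncation is meant to preserve.

**Corollary 1.** *Let $l_*=\inf_nl_n>0$. The model (2) is consistent at every piecewise constant object $f\le l_*$ if and only if $\varphi_\infty=\infty$ or $\sup_nl_n<\infty$.*

*Proof.* Sufficiency is Theorem 2.5. Otherwise, use the bar pattern with $2a\le l_*$ and $k$ large. Apply Theorem 2.4(b) along a subsequence on which $l_n\to\infty$. ∎

If the lower bound is removed as well, the energy bound no longer depends on the object.

**Corollary 2.** *Let $\varphi_\infty<\infty$, and let $f$ be any object supported in a closed disc $\mathcal D\subset\Omega$ of radius $r$. For every finite $m\ge2$ and every $\lambda>0$,*

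$$\limsup_{n\to\infty}\ \inf_{u\in\mathbb R^{n\times n}}F_n(u)\le35\,r\varphi_\infty .$$

*Proof.* Apply Theorem 2.2(a) with $s=h$ to $f+a1_{\mathcal D}$. From the resulting image subtract $a$ times the sampled indicator of $\mathcal D$. The difference has misfit at most $2\varepsilon+o(1)$ relative to $f$. Each nonzero pixel of the first image creates at most three nonzero gradients, and the sampled disc creates at most $8rn+4$. By (11), the upper limit of $R_n$ is at most

$$\varphi_\infty\big(6\sqrt2\,\pi r(1+\|f\|_\infty/a)+3\varepsilon+8r\big).$$

Let $\varepsilon\to0$ and then $a\to\infty$. Finally, $6\sqrt2\,\pi+8<35$. ∎

**Remark 1.** Averaging over detector bins is a contraction in $L^2$. Hence Theorem 2.2(a) and Theorem 2.4(a),(b) also hold for strip-integral detectors of any widths that cover the projections of $\Omega$. Equal spacing of the views enters Theorem 2.2(a) only through the condition $|\sin(\theta_i-\theta_j)|\ge\sqrt s$.

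## 5. Conclusion

For truncated potentials and finitely many views, a uniform upper bound decides whether the model is consistent on fine grids. Without it, a number of bright pixels that is linear in $n$ reproduces the data of any object with $\Lambda(f)<\infty$, at a cost independent of the number of views. With a continuum of views the model is consistent even without the bound, so the limits $m\to\infty$ and $n\to\infty$ cannot be interchanged.

These results concern global minimizers, not the output of the support shrinking algorithm of [13]. Our construction needs both $n$ and the permitted brightness to be exponentially large in $m$, so it makes no prediction for the grid sizes used there. We do not know how fast $m$ must grow with $n$ to restore convergence, or whether the factor 2 in Theorem 2.2 can be removed.

## 6. Appendix

### 6.1. The proof of Lemma 3.2

Put

$$\gamma=\eta/m,\qquad T=\lceil m\eta^{-1}\log(1/\eta)\rceil,\qquad \kappa'=2\eta^{-m}\kappa .$$

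If $m\kappa'>1$, the claim is trivial for large $C_\eta$, because $|w|\le|\mathcal V|$. Assume $m\kappa'\le1$.

We describe one round, for weights $w$ with loads $w(v)\le1$ and codegrees at most $\kappa'$. Independently, give each edge $e$ a Poisson number of marks with mean $\gamma w_e$. Give each vertex $v$ a Poisson number with mean $\gamma(1-w(v))$. Select the edges that have exactly one mark and meet no other marked edge. They are disjoint, and their expected number is at least $\gamma\exp(-\eta)|w|$.

Call a set $S$ *untouched* if none of its vertices is marked and no marked edge meets it. By inclusion–exclusion,

$$\exp(-\gamma|S|)\le\mathbb P(S\text{ untouched})\le\exp\big(-\gamma|S|+\gamma|S|^2\kappa'/2\big), \tag{12}$$

and the probability is exactly $\exp(-\gamma)$ for a single vertex. Define

$$w'_e=\exp(\gamma(m-1))\,w_e\,1_{\{e\text{ untouched}\}}.$$

Then $\mathbb E|w'|\ge\exp(-\gamma)|w|$, and codegrees grow by a factor of at most $\exp(\eta)$.

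Condition on $v$ being untouched. By (12), the mean of $w'(v)$ is at least $w(v)$. In its second moment, a pair of edges meeting only in $v$ contributes at most

$$w_ew_{e'}\exp(2\eta m\kappa')\le w_ew_{e'}(1+2m\kappa').$$

The other pairs through $v$, including those with $e=e'$, have total product weight at most $m\kappa'$. Each contributes at most $3w_ew_{e'}$. The conditional mean of $(w'(v)-w(v))^2$ is therefore at most $5m\kappa'$. A touched vertex has $w'(v)=0$, so

$$\mathbb E(w'(v)-1)_+\le\sqrt{5m\kappa'} .$$

Lower the weights at each overloaded vertex in turn until all loads are at most 1. This loses at most $\sum_v(w'(v)-1)_+$ and ends the round.

Perform $T$ rounds. The codegrees remain below $\exp(\eta T)\kappa\le\kappa'$, and all selected edges are disjoint. The expected weight after $t$ rounds is at least

$$\exp(-\gamma t)|w|-t|\mathcal V|\sqrt{5m\kappa'} .$$

Since $\gamma\sum_{t<T}\exp(-\gamma t)\ge1-\eta$, the expected size of the matching is at least

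$$(1-2\eta)|w|-T^2\sqrt{10m\eta^{-m}}\,\sqrt\kappa\,|\mathcal V| .$$

The coefficient of $\sqrt\kappa\,|\mathcal V|$ is at most $C_\eta^m$. ∎

### 6.2. The proof of Lemma 3.3

Given the $N_j$, form a hypergraph with vertices $(j,\sigma,a)$, where $1\le a\le N_j(\sigma)$. It has at most $B\sum_j|S_j|$ vertices. For each $x\in X$ and each choice of $a_j\le N_j(\pi_jx)$, introduce the edge $\{(j,\pi_jx,a_j):1\le j\le m\}$ with weight

$$\frac{w(x)}{\prod_j\mu_j(\pi_jx)} .$$

By independence, the total weight has expectation $|w|$. Put $Y_j=N_j/\mu_j\le B^2$. All codegrees are at most $B^{2m}\kappa$. The load of $(j,\sigma,a)$ is

$$Z_{j,\sigma}=\frac1{\mu_j(\sigma)}\sum_{x\in\pi_j^{-1}\sigma}w(x)\prod_{i\ne j}Y_i(\pi_ix).$$

This variable is defined even when $N_j(\sigma)=0$, and its mean is at most 1.

The summands for $x$ and $x'$ are independent unless $\pi_ix$ and $\pi_ix'$ lie in the same block for some $i\ne j$. For fixed $x$, the elements $x'\in\pi_j^{-1}\sigma$ of this kind have total weight at most $m\kappa$. Hence

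$$\operatorname{Var}Z_{j,\sigma}\le mB^{4m}\kappa,\qquad \mathbb E(Z_{j,\sigma}-1)_+\le B^{2m}\sqrt{m\kappa}.$$

Lowering the weights until all loads are at most 1 therefore loses, in expectation, at most $B^{2m+1}\sqrt{m\kappa}\sum_j|S_j|$. Apply Lemma 3.2 to the lowered weights, and let $z(x)$ count the matching edges that come from $x$. Disjointness gives $z(\pi_j^{-1}\sigma)\le N_j(\sigma)$. Taking expectations gives the bound on $|z|$. ∎

## REFERENCES

[1] N. Alon, B. Bollobás, J. H. Kim and V. H. Vu, Economical covers with geometric applications, *Proc. London Math. Soc.*, 86 (2003), 273–301.

[2] R. H. Chan, M. Tao and X. Yuan, Constrained total variation deblurring models and fast algorithms based on alternating direction method of multipliers, *SIAM J. Imaging Sci.*, 6 (2013), 680–697.

[3] M. Fornasier, R. March and F. Solombrino, Existence of minimizers of the Mumford–Shah functional with singular operators and unbounded data, *Ann. Mat. Pura Appl.*, 192 (2013), 361–391.

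[4] L. Hajdu and R. Tijdeman, Bounds for approximate discrete tomography solutions, arXiv:1207.3933.

[5] M. Jiang, P. Maass and T. Page, Regularizing properties of the Mumford–Shah functional for imaging applications, *Inverse Problems*, 30 (2014), 035007.

[6] J. Kahn, A linear programming perspective on the Frankl–Rödl–Pippenger theorem, *Random Structures Algorithms*, 8 (1996), 149–157.

[7] E. Klann and R. Ramlau, Regularization properties of Mumford–Shah-type functionals with perimeter and norm constraints for linear ill-posed problems, *SIAM J. Imaging Sci.*, 6 (2013), 413–436.

[8] C. B. Muratov, M. Novaga and B. Ruffini, On equilibrium shapes of charged flat drops, *Comm. Pure Appl. Math.*, 71 (2018), 1049–1073.

[9] R. Ramlau and W. Ring, Regularization of ill-posed Mumford–Shah models with perimeter penalization, *Inverse Problems*, 26 (2010), 115001.

[10] V. Rödl, On a packing and covering problem, *European J. Combin.*, 6 (1985), 69–78.

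[11] M. Storath, A. Weinmann, J. Frikel and M. Unser, Joint image reconstruction and segmentation using the Potts model, *Inverse Problems*, 31 (2015), 025003.

[12] B. Wang and R. Wang, The complete mixability and convex minimization problems with monotone marginal densities, *J. Multivariate Anal.*, 102 (2011), 1344–1360.

[13] W. Wang, C. Wu and Y. Gao, A nonconvex truncated regularization and box-constrained model for CT reconstruction, *Inverse Probl. Imaging*, 14 (2020), 867–890.

[14] C. Wu, Z. Liu and S. Wen, A general truncated regularization framework for contrast-preserving variational signal and image restoration: Motivation and implementation, *Sci. China Math.*, 61 (2018), 1711–1732.
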